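# FROM CLUSTER POINTS TO LIMITS IN STABLE STOCHASTIC OPTIMIZATION PROBLEMS – AN EXACT CONDITION ON TAILS AND MIXING

Claude

*Autonomous unpublished manuscript*

Lachout proved that approximate solutions of an estimated stochastic optimization problem cluster in the true solution set. We strengthen this to convergence. The objective is defined on an arbitrary metric space and need be neither measurable nor linear in the probability measure. Suppose that the convergence of the estimated measures is metrizable and that some rate for it in probability is known, however slow. Under Lachout's assumptions, we construct an estimator converging almost surely to one nonrandom solution. If every solution has a recovery sequence, the estimator can be taken $\varepsilon_t$-optimal for a data-driven $\varepsilon_t$, and the whole $\varepsilon_t$-optimal set converges in the Hausdorff distance.

Consider a stationary model given by a family of tail bounds for one unbounded moment function and a family of strong mixing rates. Such estimators exist for all these problems if and only if each family is dominated by a single null sequence. Otherwise none exists even for a one-dimensional linear program. For linear regression with a continuous nonnegative loss, we also replace Lachout's balance condition by one that is necessary and sufficient for sample-path stability.

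*Keywords:* stochastic optimization, nonunique solutions, convergent selection, Hausdorff consistency, strong mixing, M-estimator

*AMS Subject Classification:* 90C15, 90C31, 62F12, 62J05

## 1. INTRODUCTION

We study the minimization of an objective $\mathsf f(\cdot\,|\,\mu_0)$ when the probability measure $\mu_0$ is replaced by estimates $\mu_t$. The main result of Lachout ([14], Theorems 1 and 2; see also [15]) uses no measurability and no special form of $\mathsf f$. It states that approximate solutions form a relatively compact sequence whose cluster points solve the true problem, up to the limiting tolerance.

If the solution is not unique, such a sequence need not converge, and the approximate solution sets need not approach the whole true set. For example, the maximizer of $\theta\int y\,\mu_t(\mathrm dy)$ over $[-1,1]$ jumps between $-1$ and $1$ forever when the data are independent standard normal. We ask when a better choice of the tolerance and of the solution removes these two defects.

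- Theorems 1 and 2 give one construction for all objectives. It needs a metric for the convergence of measures and a known rate in probability, which may be arbitrarily slow. Under the assumptions of [14] it converges to one nonrandom solution. If all solutions have recovery sequences, it also gives Hausdorff convergence and a convergent $\varepsilon_t$-optimal selection. When the measures converge outer almost surely, so do the estimators, without the asymptotic measurability required in Theorems 3 and 4 of [14].
- Theorem 3 shows that the assumption of a known rate is exact in stationary models defined by tail bounds and mixing rates. If our construction does not apply to such a model, then no procedure works there for a certain linear program.
- Theorems 4 and 5 treat linear regression. The first replaces the balance condition R7 of [14] by a necessary and sufficient one. Earlier sufficient conditions for nonconvex losses can also be found in [8, 13].

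General consistency theorems, such as those in [1, 9, 10, 16, 20], concern cluster points or one-sided distances. Under epi-convergence, some sequence of tolerances recovers all minimizers ([19], Theorem 7.31), but that sequence depends on the unknown limit. Set estimators and confidence sets based on known rates for the objective functions were given in [5, 24]. Tian and Royset [22] identify minimizers in finite time under a sharpness condition.

The closest work is that of Blanchard and Jaffe [3], who develop an observation of Schötz [20]. They find the sharp tolerance for Hausdorff consistency of Fréchet means of i.i.d. data, under entropy and variance conditions. We need no entropy bound, variance, independence or integral form of the objective. On the other hand, we do not seek the smallest tolerance, and our construction is not meant as a numerical method.

Several ideas come from other fields. Deciding closed hypotheses by shrinking confidence sets goes back to Cover [6] and to Dembo and Peres [7]; see [4] for recent work. Nobel [17] carried this approach to countable unions of uniformly ergodic families. Lemma 3 adapts the nested covers used in selection theory, see [12]. Our counterexample combines the hidden mass of Bahadur and Savage [2] with the successive deception of an estimator, as in [18]. Its special case of all integrable i.i.d. laws is close to a negative result in [7].

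We close this section with notation. Nonnegative maps on a probability space tend to zero *almost surely* if they do so on a set of inner probability one. They tend to zero *outer almost surely* if they have measurable majorants tending to zero almost surely. This implies convergence in outer probability; see [23], Section 1.9.

**Definition 1.** Let $\mathcal Y$ be a separable metric space and $\mathcal F$ a countable family of real Borel functions on it. Let $h_1,h_2,\dots$ enumerate $\mathcal F$ together with countably many continuous functions, bounded by $1$ in absolute value, which determine weak convergence ([23], Section 1.12). For Borel probability measures integrating all members of $\mathcal F$, put

$$d(\mu,\nu)=\max_{j}\ \min\Big\{\frac1j,\ \Big|\int h_j\,\mathrm d\mu-\int h_j\,\mathrm d\nu\Big|\Big\}.\tag{1}$$

Convergence in this metric is the $\mathcal F$-weak convergence of [14]. That paper also admits nonseparable $\mathcal Y$ and uncountable $\mathcal F$. We cover these cases only when the convergence is metrizable.

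## 2. GENERAL RESULT

For an objective $\mathsf f:\mathcal X\times\mathcal P\to[-\infty,+\infty]$ write

$$\varphi(\mu)=\inf_{\theta\in\mathcal X}\mathsf f(\theta\,|\,\mu),\qquad \Psi(\mu;\varepsilon)=\{\theta\in\mathcal X\mid \mathsf f(\theta\,|\,\mu)\le\varphi(\mu)+\varepsilon\}.$$

**Assumption G1.** $(\mathcal X,\rho)$ is a metric space. $\mathcal P$ is a set of probability measures with a metric $d$, for instance (1). The possible values of the estimates form a nonempty set $\mathcal P_{\rm emp}\subset\mathcal P$.

**Assumption G2.** $\varphi(\mu)\in\mathbb R$ for all $\mu\in\mathcal P$, and $\bar\varepsilon\in[0,\infty)$ is fixed.

The set to be estimated is $S(\mu)=\Psi(\mu;\bar\varepsilon)$. For $\bar\varepsilon=0$ it is the set of optimal solutions. For $A,B\subset\mathcal X$, the excess is $e(A,B)=\sup_{a\in A}\rho(a,B)$ and the Hausdorff distance is $\rho_H(A,B)=\max\{e(A,B),e(B,A)\}$.

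**Definition 2.** Let $\mu$ lie in the closure of $\mathcal P_{\rm emp}$. We call $\mu$ *stable* if every sequence $\theta_n$ with

$$\theta_n\in\Psi(\nu_n;\bar\varepsilon+\delta_n),\qquad \nu_n\in\mathcal P_{\rm emp},\quad \nu_n\to\mu,\quad 0<\delta_n\to0,\tag{2}$$

has a cluster point in $S(\mu)$. We call a stable $\mu$ *regular* if, for every $\theta\in S(\mu)$ and every sequence $\nu_n\to\mu$ in $\mathcal P_{\rm emp}$, there are $\delta_n$ and $\theta_n$ satisfying (2) with $\theta_n\to\theta$.

The added requirement is necessary for Hausdorff convergence. If it fails along $\nu_n$, then no tolerances $\varepsilon_n\to\bar\varepsilon$ give $\rho_H(\Psi(\nu_n;\varepsilon_n),S(\mu))\to0$.

The first lemma is essentially the argument of [14]. Its condition (a) follows from Assumption A9 there, and (b), (c) form Assumption A10.

**Lemma 1.** Assume G1, G2, and let $\mu$ lie in the closure of $\mathcal P_{\rm emp}$. Suppose that there is a compact $K\subset\mathcal X$ such that every sequence $\nu_n\to\mu$ in $\mathcal P_{\rm emp}$ satisfies:

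(a) $\limsup\varphi(\nu_n)\le\varphi(\mu)$;

(b) $\liminf\mathsf f(\theta_n|\nu_n)\ge\mathsf f(\theta|\mu)$ whenever $\theta_n\to\theta\in K$;

(c) $\liminf\inf_{\mathcal X\setminus G}\mathsf f(\cdot\,|\nu_n)>\varphi(\mu)+\bar\varepsilon$ for every open $G\supset K$.

Then $\mu$ is stable. It is regular if, in addition, along each such sequence every $\theta\in S(\mu)$ has a recovery sequence, that is, $\theta_n\to\theta$ with $\limsup\mathsf f(\theta_n|\nu_n)\le\mathsf f(\theta|\mu)$.

*Proof.* Under (2), condition (a) gives $\limsup\mathsf f(\theta_n|\nu_n)\le\varphi(\mu)+\bar\varepsilon$. By (c), $\rho(\theta_n,K)\to0$. A subsequence therefore converges to a point of $K$, which lies in $S(\mu)$ by (b).

The same argument applies to points of $\Psi(\nu_n;1/n)$ along any subsequence and gives $\liminf\varphi(\nu_n)\ge\varphi(\mu)$. Hence a recovery sequence of $\theta\in S(\mu)$ satisfies (2), after finitely many of its terms are changed. □

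For $\mu\in\mathcal P$ and $r>0$, collect the approximate solutions of all nearby problems:

$$U(\mu,r)=\bigcup\{\Psi(\nu;\bar\varepsilon+r)\mid\nu\in\mathcal P_{\rm emp},\ d(\nu,\mu)<r\},\qquad L(\mu)=\bigcap_{r>0}\operatorname{cl}U(\mu,r).$$

**Lemma 2.** Assume G1, G2.

1. If $\mu$ is stable, then $L(\mu)$ is a nonempty compact subset of $S(\mu)$, and $e(U(\mu,r),L(\mu))\to0$ as $r\downarrow0$.
2. If $\mu$ is regular, then $L(\mu)=S(\mu)$. Moreover, for each $\eta>0$ we have $e(S(\mu),\Psi(\nu;\bar\varepsilon+\eta))<\eta$ for all $\nu\in\mathcal P_{\rm emp}$ close enough to $\mu$.

*Proof.*

1. The sets $U(\mu,r)$ are nonempty and increase with $r$. By stability, any sequence $\theta_n\in U(\mu,r_n)$ with $r_n\to0$ has a cluster point in $S(\mu)$, and this point lies in $L(\mu)$. So $L(\mu)\neq\emptyset$ and the excess tends to zero.

   Given $x_n\in L(\mu)$, choose $\theta_n\in U(\mu,1/n)$ within $1/n$ of $x_n$. Then $x_n$ has a cluster point in $L(\mu)\cap S(\mu)$. This proves compactness, and constant sequences give $L(\mu)\subset S(\mu)$.

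2. Definition 2 gives $S(\mu)\subset L(\mu)$. If the last claim fails, there are $\nu_n\to\mu$ and $x_n\in S(\mu)$ with $\rho(x_n,\Psi(\nu_n;\bar\varepsilon+\eta))\ge\eta/2$. By compactness we may assume $x_n\to x\in S(\mu)$. This contradicts regularity applied to $x$. □

Next we need a way to pick a point from a set that is insensitive to small enlargements of the set.

**Lemma 3.** In any metric space $\mathcal X$ one can choose points $s_k(A)\in A$, for $k\in\mathbb N$ and nonempty $A\subset\mathcal X$, and points $s(L)\in L$, for nonempty compact $L$, with the following property. For every such $L$ and every $m\in\mathbb N$ there is $\delta>0$ such that

$$L\subset A,\quad e(A,L)<\delta,\quad k\ge m\qquad\Longrightarrow\qquad\rho(s_k(A),s(L))\le1/m .$$

*Proof.* Metric spaces are paracompact [21]. Thus, for each $k$, there is a locally finite cover $\mathcal C_k$ of $\mathcal X$ by closed sets of diameter at most $1/k$. Well-order each cover. Put $C_0(A)=\mathcal X$ and $C_k(A)=C_{k-1}(A)\cap C$, where $C$ is the first member of $\mathcal C_k$ meeting $A\cap C_{k-1}(A)$. Choose $s_k(A)\in A\cap C_k(A)$. For compact $L$, the sets $L\cap C_k(L)$ decrease to a single point, which we call $s(L)$.

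Fix $L$ and $m$. The intersections $C^1\cap\dots\cap C^i$, with $i\le m$ and $C^l\in\mathcal C_l$, form a locally finite family of closed sets. The union of those which miss $L$ is closed, so it misses the $\delta$-neighbourhood of $L$ for some $\delta>0$. If $L\subset A$ and $e(A,L)<\delta$, then $A$ and $L$ meet exactly the same intersections. By induction, $C_m(A)=C_m(L)$. This set contains $s(L)$ and every $s_k(A)$ with $k\ge m$. □

We can now define the procedure. For $\nu\in\mathcal P_{\rm emp}$ and $r>0$ put $A(\nu,r)=\operatorname{cl}U(\nu,r)$ and

$$\delta(\nu,r)=r+\min\Big\{1,\ \inf\big\{\delta>0\mid e\big(A(\nu,r),\Psi(\nu;\bar\varepsilon+\delta)\big)<\delta\big\}\Big\},\tag{3}$$

$$\hat S(\nu,r)=\Psi(\nu;\bar\varepsilon+\delta(\nu,r)),\qquad x(\nu,r)=s_{\lceil1/r\rceil}(A(\nu,r)).$$

Choose $\theta(\nu,r)\in\hat S(\nu,r)$ at distance at most $\rho(x(\nu,r),\hat S(\nu,r))+r$ from $x(\nu,r)$. These objects use $\mathsf f$ only on $\mathcal X\times\mathcal P_{\rm emp}$ and do not depend on the true measure. For stable $\mu$ put

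$$\theta^*(\mu)=s(L(\mu))\in S(\mu).$$

**Theorem 1.** Assume G1, G2. The following limits hold as $r\downarrow0$, uniformly over $\nu\in\mathcal P_{\rm emp}$ with $d(\nu,\mu)<r$.

1. If $\mu$ is stable, then $\rho(x(\nu,r),\theta^*(\mu))\to0$.
2. If $\mu$ is regular, then $\delta(\nu,r)+\rho_H(\hat S(\nu,r),S(\mu))+\rho(\theta(\nu,r),\theta^*(\mu))\to0$.

*Proof.* We abbreviate $A=A(\nu,r)$ and $\hat S=\hat S(\nu,r)$.

1. With $r'=r-d(\nu,\mu)>0$ we have $U(\mu,r')\subset U(\nu,r)\subset U(\mu,2r)$. By Lemma 2,
$$L(\mu)\subset A,\qquad e(A,L(\mu))\le e(U(\mu,2r),L(\mu))\to0.\tag{4}$$
Lemma 3 gives the claim.

2. Fix $\eta\in(0,1/2)$. For small $r$, (4) and Lemma 2 give $e(A,S(\mu))<\eta$ and $e(S(\mu),\Psi(\nu;\bar\varepsilon+\eta))<\eta$. Thus $2\eta$ belongs to the set in (3), and $\delta(\nu,r)\le r+2\eta$. This proves $\delta(\nu,r)\to0$ uniformly.

   The set in (3) is then a half-line, and $\delta(\nu,r)$ exceeds its infimum. Hence $e(A,\hat S)<\delta(\nu,r)$. Since $A$ contains $S(\mu)$ and $x(\nu,r)$, we get
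$$e(S(\mu),\hat S)<\delta(\nu,r),\qquad\rho(\theta(\nu,r),x(\nu,r))<\delta(\nu,r)+r.$$
Finally, $d(\nu,\mu)<r\le\delta(\nu,r)$ gives $\hat S\subset U(\mu,\delta(\nu,r))$. So $e(\hat S,S(\mu))\to0$ by Lemma 2. □

It remains to obtain $r$ from the data. Let $(\Omega,\mathcal A,\mathsf{prob})$ be a probability space.

**Assumption G3.** $\mu_t:\Omega\to\mathcal P_{\rm emp}$ are arbitrary maps, $\mu_0\in\mathcal P$, and $d(\mu_t,\mu_0)\to0$ almost surely.

**Assumption G4.** We know integers $t_1<t_2<\dots$ such that $\sum_k\mathsf{prob}^*(d(\mu_{t_k},\mu_0)>1/k)<\infty$.

There is no restriction on how fast $t_k$ grows. Put $r_t=1$ for $t<t_1$, and

$$r_t=d(\mu_t,\mu_{t_k})+2/k\qquad\text{for }t_k\le t<t_{k+1}.$$

The tolerance and the estimators are

$$\hat\varepsilon_t=\bar\varepsilon+\delta(\mu_t,r_t),\qquad\hat x_t=x(\mu_t,r_t),\qquad\hat\theta_t=\theta(\mu_t,r_t)\in\Psi(\mu_t;\hat\varepsilon_t).$$

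**Theorem 2.** Assume G1–G3 and let $\mu_0$ be stable.

1. For any numbers $\varepsilon_t>0$ with $\limsup\varepsilon_t\le\bar\varepsilon$, we have $e(\Psi(\mu_t;\varepsilon_t),L(\mu_0))\to0$ almost surely.
2. If G4 holds, then $\hat x_t\to\theta^*(\mu_0)$ almost surely.
3. If G4 holds and $\mu_0$ is regular, then almost surely
$$\hat\varepsilon_t\to\bar\varepsilon,\qquad\rho_H(\Psi(\mu_t;\hat\varepsilon_t),S(\mu_0))\to0,\qquad\hat\theta_t\to\theta^*(\mu_0).\tag{5}$$

If the convergence in G3 holds outer almost surely, then so do all these convergences.

*Proof.* We have $\Psi(\mu_t;\varepsilon_t)\subset U(\mu_0,r)$ for $r=d(\mu_t,\mu_0)+(\varepsilon_t-\bar\varepsilon)^++1/t$. Part 1 follows from Lemma 2.

For parts 2 and 3, let $\Delta(\nu,r)$ be the corresponding quantity of Theorem 1, with $\mu=\mu_0$. The function

$$w(r)=\sup\{\min(1,\Delta(\nu,r'))\mid\nu\in\mathcal P_{\rm emp},\ d(\nu,\mu_0)<r'\le r\}$$

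is nondecreasing and tends to zero as $r\downarrow0$. Choose measurable sets $N_k\supset\{d(\mu_{t_k},\mu_0)>1/k\}$ with summable probabilities. For $t_k\le t<t_{k+1}$, outside $N_k$ we have

$$d(\mu_t,\mu_0)<r_t\le d(\mu_t,\mu_0)+3/k.$$

Therefore

$$\min(1,\Delta(\mu_t,r_t))\le\mathbb I_{N_k}+w\big(d(\mu_t,\mu_0)+3/k\big).$$

The right side tends to zero almost surely, by G3 and the Borel–Cantelli lemma.

Apart from the measurable indicator, all our bounds are nondecreasing functions of $d(\mu_t,\mu_0)$. Substituting measurable majorants of this distance proves the last assertion. □

Part 1 is the conclusion of [14]: approximate solutions approach a compact subset of $S(\mu_0)$. For the metric (1), the last assertion applies whenever the integrals $\int h_j\,\mathrm d\mu_t$ are measurable. No measurability is asked of $\mathsf f$ or of the selected solutions.

We now determine when G4 can be met throughout a model, and show that nothing can replace it when it cannot.

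**Definition 3.** A *rate* is a nonincreasing sequence of nonnegative numbers tending to zero. A family of rates is *dominated* if there is a positive rate $c$ such that $a_k=O(c_k)$ for each member $a$.

**Assumption G5.** $\mathcal Y$ is a separable metric space, $\psi:\mathcal Y\to[0,\infty)$ is continuous, and $d$ is the metric (1) for $\mathcal F=\{\psi\}$. The set $\mathcal P$ consists of all Borel probability measures integrating $\psi$, and $\mathcal P_{\rm emp}$ of all empirical measures.

Let $\mathcal T$ and $\mathcal B$ be nonempty families of rates. The model $\mathcal M(\mathcal T,\mathcal B)$ consists of the strictly stationary sequences $(W_i)_{i\in\mathbb Z}$ of $\mathcal Y$-valued random variables such that, for some $a\in\mathcal T$ and $b\in\mathcal B$,

$$\int_{\{\psi>k\}}\psi\,\mathrm d\mu_0=O(a_k),\qquad\alpha(k)=O(b_k)\qquad(k\to\infty).$$

Here $\mu_0$ is the law of $W_1$. The coefficient $\alpha(k)$ is the supremum of $|\mathsf{prob}(E\cap E')-\mathsf{prob}(E)\,\mathsf{prob}(E')|$ over $E\in\sigma(W_i,\,i\le0)$ and $E'\in\sigma(W_i,\,i\ge k)$. The rates $a,b$ and the implied constants are unknown. The estimate $\mu_t$ is the empirical measure of $W_1,\dots,W_t$.

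By a *problem* we mean any $(\mathcal X,\mathsf f,\bar\varepsilon)$ satisfying G1 and G2. An *estimator* at time $t$ is any function of $W_1,\dots,W_t$, measurable or not.

**Theorem 3.** Assume G5 with $\psi$ unbounded. The following statements are equivalent.

(i) $\mathcal T$ and $\mathcal B$ are dominated.

(ii) One sequence $t_k$ satisfies G4 for all members of $\mathcal M(\mathcal T,\mathcal B)$.

(iii) Every problem has estimators which converge in outer probability to a point of $S(\mu_0)$, for each member with regular $\mu_0$.

(iv) Every problem has estimators $\hat S_t$, whose values are nonempty subsets of $\mathcal X$, such that $\rho_H(\hat S_t,S(\mu_0))\to0$ in outer probability for each member with regular $\mu_0$.

If they hold, Theorem 2 applies, in the outer almost sure sense, to every member with stable $\mu_0$. If they fail, then (iii) and (iv) fail for a linear program on $[-1,1]$ for which every measure is regular, even if the limit in (iii) may be random.

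*Proof.*

1. (i) ⇒ (ii). Let the positive rate $c$ dominate both families. Fix a member of the model. There is $C\ge1$ such that its tail integral at $K$ and $\alpha(K)$ are at most $Cc_K$ for all $K\in\mathbb N$.

   Each $h_j$ is either $\psi$ or bounded by $1$. Split it according to whether $|h_j|\le K$. Functions of $W_0$ and $W_i$ bounded by $K$ have covariance at most $4K^2\alpha(i)$ in absolute value [11]. Hence, for all $j$,
$$\mathsf E\Big|\int h_j\,\mathrm d\mu_t-\int h_j\,\mathrm d\mu_0\Big|\le2Cc_K+CK\gamma_t,\qquad\gamma_t=\Big(\frac{1+8\sum_{i\le t}c_i}{t}\Big)^{1/2}\to0.$$
Choose $K_k$ with $c_{K_k}\le2^{-k}$, and then increasing $t_k$ with $K_k\gamma_{t_k}\le2^{-k}$. These choices depend only on $c$. Only indices $j<k$ can make (1) exceed $1/k$. Markov's inequality therefore gives the summable bound
$$\mathsf{prob}(d(\mu_{t_k},\mu_0)>1/k)\le3Ck^22^{-k}.$$

2. (ii) ⇒ (iii), (iv). Strongly mixing sequences are ergodic, so G3 follows from the ergodic theorem. The distance $d(\mu_t,\mu_0)$ is measurable. Thus Theorem 2 applies in the outer almost sure sense.

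3. Suppose that (i) fails. Choose $y_k\in\mathcal Y$ with $1\le\psi(y_1)<\psi(y_2)<\dots\to\infty$, and put $v_k=(-1)^k\psi(y_k)$. Let $g$ interpolate linearly the values $g(0)=0$ and $g(\psi(y_k))=v_k$. Then $h=g\circ\psi$ is continuous and $|h|\le\psi$. Consider the problem
$$\mathcal X=[-1,1],\qquad\mathsf f(\theta|\mu)=-\theta\int h\,\mathrm d\mu,\qquad\bar\varepsilon=0.$$
Along a $d$-convergent sequence $\psi$ is uniformly integrable, so $\int h\,\mathrm d\mu$ is continuous in $\mu$. Empirical measures are dense in $\mathcal P$ by the strong law. Lemma 1, with $K=\mathcal X$, shows that every measure is regular. The solution set is $\{\operatorname{sign}\int h\,\mathrm d\mu\}$ if the integral is nonzero, and $[-1,1]$ otherwise.

   Under (iii), let $T_t$ be the estimator. Under (iv), let $T_t=\sup\hat S_t$. In both cases $T_t$ converges in probability for every member with values in $\{y_1,y_2,\dots\}$. The limit is $\operatorname{sign}\mathsf Eh(W_1)$ whenever this mean is nonzero. After identifying $y_k$ with $v_k$, this contradicts Lemma 5 in the Appendix. □

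Steps 1 and 2 do not use the unboundedness of $\psi$. In particular, for ordinary weak convergence ($\psi=0$), one procedure serves all i.i.d. sequences.

Every countable family $a^{(1)},a^{(2)},\dots$ is dominated, by $c_k=1/k+\sum_j2^{-j}a^{(j)}_k/(1+a^{(j)}_1)$. So one procedure also serves all sequences whose tail integrals and mixing coefficients decay at least as fast as the reciprocal of some iterated logarithm. The family of all rates is not dominated, because $\sqrt{c_k}\neq O(c_k)$. Thus mere integrability of an unbounded $\psi$, or mere strong mixing, suffices for part 1 of Theorem 2 but not for convergence.

## 3. LINEAR REGRESSION

We observe pairs $(Y_i,X_i)\in\mathbb R\times\mathbb R^p$ with empirical measure $\mu_t$. The objective is

$$\mathsf f(\beta|\mu)=\int\ell(y-x^\top\beta)\,\mu(\mathrm dy,\mathrm dx),\qquad\beta\in\mathcal X=\Theta.$$

An $\varepsilon_t$-M-estimator is any point of $\Psi(\mu_t;\varepsilon_t)$.

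**Assumption L1.** $\Theta\subset\mathbb R^p$ is nonempty and closed, $\ell:\mathbb R\to[0,\infty)$ is continuous, and $\bar\varepsilon\in[0,\infty)$.

**Assumption L2.** $\mathcal F$ is a countable family of nonnegative continuous functions on $\mathbb R^{1+p}$. For every $m\in\mathbb N$ there are $\psi\in\mathcal F$ and $C<\infty$ such that $\ell(y-x^\top\beta)\le C(1+\psi(y,x))$ for all $(y,x)$ and all $\beta\in\Theta$ with $\|\beta\|\le m$.

We take for $\mathcal P$ all laws integrating $\mathcal F$, for $\mathcal P_{\rm emp}$ all empirical measures, and for $d$ the metric (1). Assumptions R3 and R6 of [14] give $\mu_t\to\mu_0$ almost surely for a family of this kind.

The cost of sending $\beta$ to infinity is described by

$$g_{\delta,\beta}(x)=\min\Big\{\frac1\delta,\ \min\big\{\ell(s)\ \big|\ |s+x^\top\beta|\le\delta\|\beta\|\big\}\Big\},$$

$$\Gamma(\mu)=\sup_{\delta>0}\ \liminf_{\beta\in\Theta,\ \|\beta\|\to\infty}\int g_{\delta,\beta}(x)\,\mu(\mathrm dy,\mathrm dx).\tag{6}$$

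For bounded $\Theta$ we set $\Gamma(\mu)=+\infty$.

**Lemma 4.** Assume L1, L2. Let $\mu,\nu_n\in\mathcal P$ and $\beta_n\in\Theta$.

1. If $\nu_n\to\mu$ and $\beta_n\to\beta$, then $\mathsf f(\beta_n|\nu_n)\to\mathsf f(\beta|\mu)$.
2. If $\nu_n\to\mu$ and $\|\beta_n\|\to\infty$, then $\liminf\mathsf f(\beta_n|\nu_n)\ge\Gamma(\mu)$.
3. If $\Gamma(\mu)<\infty$, there are a data sequence with $\mu_t\to\mu$, times $\tau_n\uparrow\infty$ and points $\beta_n\in\Theta$ such that $\|\beta_n\|\to\infty$ and $\limsup\mathsf f(\beta_n|\mu_{\tau_n})\le\Gamma(\mu)$.

*Proof.* For the first two parts, Skorokhod's representation gives random vectors $(Y^n,X^n)\to(Y,X)$ almost surely, with laws $\nu_n$ and $\mu$.

1. For $\psi\in\mathcal F$, the nonnegative variables $\psi(Y^n,X^n)$ converge almost surely to $\psi(Y,X)$, and their means converge to its mean. They are therefore uniformly integrable. By L2 so are the losses, and the claim follows.

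2. Fix $\delta>0$ and put $s_n=Y^n-(X^n)^\top\beta_n$. With probability tending to one,
$$|s_n+X^\top\beta_n|\le|Y^n|+\|X-X^n\|\,\|\beta_n\|\le\delta\|\beta_n\|.$$
On this event $\ell(s_n)\ge g_{\delta,\beta_n}(X)$. Since $g_{\delta,\beta_n}\le1/\delta$, we get $\mathsf f(\beta_n|\nu_n)\ge\int g_{\delta,\beta_n}\mathrm d\mu-o(1)$. Take the lower limit and then the supremum over $\delta$.

3. Choose $\delta_n\downarrow0$ and $\beta_n\in\Theta$ with $\|\beta_n\|\to\infty$ such that $g_n=g_{\delta_n,\beta_n}$ satisfies $\limsup\int g_n\,\mathrm d\mu\le\Gamma(\mu)$. Let $K$ be a closed ball with $\mu(K)>0$ and put $G_n=K\cap\{g_n<1/\delta_n\}$. Markov's inequality gives $\mu(K\setminus G_n)\to0$. By the strong law, for large $n$ there is an empirical measure $\lambda_n$ with atoms in $G_n$ such that
$$d(\lambda_n,\mu(\cdot\,|G_n))<\frac1n,\qquad\int g_n\,\mathrm d\lambda_n\le\frac{\int g_n\,\mathrm d\mu}{\mu(G_n)}+\frac1n.$$

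   For each atom $(y,x)$ choose $s$ with $|s+x^\top\beta_n|\le\delta_n\|\beta_n\|$ and $\ell(s)=g_n(x)$. Replace $x$ by
$$\tilde x=x+(y-x^\top\beta_n-s)\,\beta_n/\|\beta_n\|^2 ,$$
and call the resulting empirical measure $\nu_n$. Then $y-\tilde x^\top\beta_n=s$, so $\mathsf f(\beta_n|\nu_n)=\int g_n\,\mathrm d\lambda_n$. Also $\|\tilde x-x\|\le\delta_n+|y|/\|\beta_n\|\to0$ uniformly on $K$. Since all $h_j$ are continuous,
$$\nu_n\to\mu(\cdot\,|K),\qquad\limsup\mathsf f(\beta_n|\nu_n)\le\Gamma(\mu)/\mu(K).$$
Let $K$ increase to $\mathbb R^{1+p}$ and take a diagonal sequence. After relabelling, $\nu_n\to\mu$, $\|\beta_n\|\to\infty$ and $\limsup\mathsf f(\beta_n|\nu_n)\le\Gamma(\mu)$.

   Each $\nu_n$ comes from a list of $k_n$ points. Form a data sequence from $q_1$ copies of the first list, then $q_2$ copies of the second, and so on. Put $\tau_n=\sum_{i\le n}q_ik_i$. Choose the $q_n$ successively so large that
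$$\sum_{i\le\tau_{n-1}}\ell(Y_i-X_i^\top\beta_n)\le\frac{\tau_n}n,\qquad k_{n+1}\int(1+|h_j|)\,\mathrm d\nu_{n+1}\le\frac{\tau_n}n\quad(j\le n).$$
The first inequality gives $\mathsf f(\beta_n|\mu_{\tau_n})\le\mathsf f(\beta_n|\nu_n)+1/n$. By the second, an unfinished list contributes $o(1)$ to $\int h_j\,\mathrm d\mu_t$. The finished lists give a Cesàro mean of numbers tending to $\int h_j\,\mathrm d\mu$. Hence $\mu_t\to\mu$. □

**Theorem 4.** Assume L1, L2 and let $\mu_0\in\mathcal P$. The following statements are equivalent.

(i) $\Gamma(\mu_0)>\varphi(\mu_0)+\bar\varepsilon$.

(ii) $\mu_0$ is regular.

(iii) $\mu_0$ is stable.

(iv) For every data sequence with $\mu_t\to\mu_0$ and all positive $\varepsilon_t\to\bar\varepsilon$, every sequence of $\varepsilon_t$-M-estimators is bounded.

*Proof.* Part 1 of Lemma 4 has two consequences for any $\nu_n\to\mu_0$. First, $\limsup\varphi(\nu_n)\le\varphi(\mu_0)$. Second, $\varphi(\nu_n)\to\varphi(\mu_0)$ if some sequence of points of $\Psi(\nu_n;1/n)$ is bounded.

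Assume (i). A sequence $\beta_n$ as in (2) satisfies

$$\limsup\mathsf f(\beta_n|\nu_n)\le\varphi(\mu_0)+\bar\varepsilon<\Gamma(\mu_0).$$

It is bounded by part 2 of Lemma 4, and its cluster points lie in $S(\mu_0)$ by part 1. So $\mu_0$ is stable and $\varphi(\nu_n)\to\varphi(\mu_0)$. Constant sequences in $S(\mu_0)$ then satisfy (2), which proves (ii).

Statement (ii) contains (iii). Applying (iii) to subsequences gives (iv).

Finally, assume (iv) and suppose that (i) fails. Take the data sequence from part 3 of Lemma 4. By (iv), points of $\Psi(\mu_t;1/t)\subset\Psi(\mu_t;\bar\varepsilon+1/t)$ stay bounded, so $\varphi(\mu_t)\to\varphi(\mu_0)$. Consequently

$$\limsup\big[\mathsf f(\beta_n|\mu_{\tau_n})-\varphi(\mu_{\tau_n})\big]\le\bar\varepsilon.$$

The unbounded sequence $\beta_n$ is thus part of a sequence of $\varepsilon_t$-M-estimators with $\varepsilon_t\to\bar\varepsilon$. This contradicts (iv). □

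To compare (i) with [14], put $\mathsf H=\liminf_{|s|\to\infty}\ell(s)$ and $\mathsf M=\inf_{\|\gamma\|=1}\mu_0(x^\top\gamma\ne0)$. Assumptions R4 and R7 there require $\mathsf M>0$ and $\mathsf{HM}>\varphi(\mu_0)+\bar\varepsilon$.

This implies (i), because $\Gamma(\mu_0)\ge\mathsf{HM}$. To see it for unbounded $\Theta$, fix $\delta$ and take a sequence realizing the lower limit in (6) whose directions converge to some $\gamma_\delta$. By Fatou's lemma, that limit is at least $\min\{1/\delta,\mathsf H\}\,\mu_0(|x^\top\gamma_\delta|>\delta)$. Now let $\delta\downarrow0$ along a sequence for which $\gamma_\delta$ converges, and use Fatou's lemma again.

Condition (i) is strictly weaker. For $\ell(s)=\max\{s,0\}$ we have $\mathsf H=0$. Yet the same argument gives $\Gamma(\mu_0)=\infty$ whenever $\mu_0(x^\top\gamma<0)>0$ for all $\gamma\neq0$.

On the other hand, suppose that $\Theta=\mathbb R^p$, $\inf\ell=0$, and $\ell(s)\to\mathsf H<\infty$ as $|s|\to\infty$. Letting $\beta$ run along rays in (6) gives $\Gamma(\mu_0)=\mathsf{HM}$. For these losses, Theorem 4 shows that the balance condition of [14] is necessary.

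**Theorem 5.** Assume L1 and L2 with $\mathcal F=\{\psi\}$, and let the observations follow a member of $\mathcal M(\mathcal T,\mathcal B)$.

1. If $\mathcal T$ and $\mathcal B$ are dominated, there are data-driven tolerances $\hat\varepsilon_t$ and $\hat\varepsilon_t$-M-estimators satisfying (5) outer almost surely, for every member with $\Gamma(\mu_0)>\varphi(\mu_0)+\bar\varepsilon$.
2. Let $\Theta=\mathbb R$, $\ell(s)=|s|$, $\bar\varepsilon=0$ and $\psi(y,x)=\max\{|y|,|x|\}$. If $\mathcal T$ or $\mathcal B$ is not dominated, then no estimator converges in probability to a minimizer, random or not, for all members with $\Gamma(\mu_0)=\infty$.

*Proof.* Part 1 follows from Theorem 4 and steps 1 and 2 of the proof of Theorem 3.

For part 2, let $v_1,v_2,\dots$ be $-1,1,-2,2,\dots$. Take $(Y_i,X_i)=(u_i,|u_i|)$, where $(u_i)$ belongs to the model $\mathcal M_V$ of the Appendix. These observations follow a member of $\mathcal M(\mathcal T,\mathcal B)$. Here $\mathsf H=\infty$ and $\mathsf M=1$, so $\Gamma(\mu_0)=\infty$. Moreover,

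$$\mathsf f(\beta|\mu_0)=|1-\beta|\,\mathsf Eu_1^++|1+\beta|\,\mathsf Eu_1^-.$$

If $\mathsf Eu_1\ne0$, the unique minimizer is $\operatorname{sign}\mathsf Eu_1$. Lemma 5 completes the proof. □

If $\mathcal B$ is not dominated, the counterexample can be taken with $X_i\equiv1$. Thus even a median has no convergent estimator in such a model.

## APPENDIX

This section constructs the process used in Theorems 3 and 5. Let $V=\{v_1,v_2,\dots\}\subset\mathbb R$, where $(-1)^kv_k>0$ and $1\le|v_1|\le|v_2|\le\dots\to\infty$. Denote by $\mathcal M_V$ the model $\mathcal M(\mathcal T,\mathcal B)$ for $\mathcal Y=V$ and $\psi(v)=|v|$. Since $V$ is countable, all estimators are measurable.

**Lemma 5.** Suppose that $\mathcal T$ or $\mathcal B$ is not dominated. Let $T_n:V^n\to\mathbb R$ satisfy $T_n(u_1,\dots,u_n)\to\operatorname{sign}\mathsf Eu_1$ in probability for every member of $\mathcal M_V$ with nonzero mean. Then there are a member with mean zero and times $n_j\uparrow\infty$ such that

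$$T_{n_j}-(-1)^j\to0\quad\text{in probability}.$$

This member can be taken i.i.d. if $\mathcal T$ is not dominated. It can be taken with values in $\{v_1,v_2\}$ if $\mathcal B$ is not dominated.

*Proof.* Fix a family that is not dominated. We speak of the *tail case* if it is $\mathcal T$ and of the *mixing case* if it is $\mathcal B$. We shall repeatedly shift the mean, wait until $T_n$ detects the shift, and then cancel the shift by a component that has probably not yet been observed.

**1. A class of processes.** A *layer* has parameters $(w,m,\pi)\in V\times\mathbb N\times(0,1)$. It marks each integer independently with the probability $q$ determined by $1-(1-q)^m=\pi$. It is *active* at time $i$ if one of $i-m+1,\dots,i$ is marked, which has probability $\pi$.

Let $\Lambda$ be a finite or infinite list of independent layers $(w_l,m_l,\pi_l)$, and let $|z|\le1/2$. Take i.i.d. uniform variables $\xi_i$ on $[0,1]$, independent of the layers. Define a stationary process $u(\Lambda,z)$ as follows. At time $i$ it equals the value $w_l$ of the first active layer. If no layer is active, it equals $v_2$ when $\xi_i<(z-v_1)/(v_2-v_1)$, and $v_1$ otherwise. If $\sum_l\pi_l|w_l|<\infty$, its mean is

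$$\sum_l\pi_lw_l\prod_{i<l}(1-\pi_i)+z\prod_l(1-\pi_l).\tag{A.1}$$

For finite $\Lambda$ the process is bounded and finitely dependent, so it belongs to $\mathcal M_V$. Its mean is then strictly increasing in $z$.

**2. Choice of a rate.** Call $(\Lambda,z)$ a *state* if $\Lambda$ is finite, $z$ is rational, $|z|<1/4$, all $\pi_l$ lie in the field generated by $V$, and (A.1) is zero. There are countably many states.

For a state, a sign $\sigma=\pm1$ and $k\ge4$, the process $u(\Lambda,z+\sigma/k)$ has a mean of sign $\sigma$. For this process and all large $n$,

$$\mathsf{prob}(|T_n-\sigma|>1/k)\le1/k.\tag{A.2}$$

Enumerate the pairs consisting of a state and a sign. Choose $N(k)\ge k$ so that (A.2) holds at $n=N(k)$ for the first $k$ pairs. Then choose strictly increasing integers $N'(k)\ge N(k)$ such that $V$ has points of both signs with absolute value in $[N(k),N'(k)]$.

The fixed family contains a rate $a$ with

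$$\limsup_k k\,a_{N'(k)}=\infty.\tag{A.3}$$

Otherwise it would be dominated by a rate equal to $1/k$ on $N'(k)\le i<N'(k+1)$.

**3. Recursion.** Start with the empty list $\Lambda_0$, $z_0=0$ and $n_0=1$. Given the state $(\Lambda_{j-1},z_{j-1})$, put $\sigma=(-1)^j$. By (A.3) we can choose $k_j$ such that

$$k_j\ge2^{j+2}n_{j-1},\qquad 1/k_j\le2^{-j}a_{N'(k_j)},\tag{A.4}$$

and such that (A.2) holds for this state and sign with $k=k_j$ and $n=n_j:=N(k_j)$. Put $z_j=z_{j-1}+\sigma/k_j$. By (A.4), $|z_j|<1/4$ and $n_j>n_{j-1}$.

Obtain $\Lambda_j$ by appending a layer whose value $w_j$ has sign $-\sigma$:

- in the tail case, take $m_j=1$ and $n_j\le|w_j|\le N'(k_j)$;
- in the mixing case, take $m_j=n_j$ and $w_j\in\{v_1,v_2\}$.

In both cases put $\pi_j=1/(k_j|z_j-w_j|)$. Then

$$\pi_j\le\pi_j|w_j|\le2/k_j,\qquad\pi_jw_j+(1-\pi_j)z_j=z_{j-1}.\tag{A.5}$$

Hence $(\Lambda_j,z_j)$ is again a state. The probability that the new layer is active at one of the times $1,\dots,n_j$ is at most $n_j\pi_j$ in the tail case and at most $2\pi_j$ in the mixing case. By (A.5), it is at most $4/k_j$ in both cases.

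**4. The limit process.** Let $u=u(\Lambda_\infty,z_\infty)$, where $\Lambda_\infty$ lists all the layers and $z_\infty=\lim z_j$. By (A.1) and (A.5), $u$ has mean zero.

Construct $u$ and $u(\Lambda_{j-1},z_j)$ from the same marks and uniform variables. By (A.4), they differ at one of the times $1,\dots,n_j$ with probability at most

$$\sum_{l\ge j}\frac4{k_l}+n_j|z_\infty-z_j|\le2^{1-j}+2^{-j-2}.$$

Together with (A.2), this shows that $T_{n_j}-(-1)^j\to0$ in probability for $u$.

**5. The limit process belongs to the model.** Since $a$ is nonincreasing, (A.4) gives

$$\sum_{j:\,N'(k_j)>s}\frac1{k_j}\le a_s\qquad(s\in\mathbb N).\tag{A.6}$$

In the tail case $u$ is i.i.d., so its mixing coefficients vanish. For $s\ge v_2$, (A.5) and (A.6) give

$$\mathsf E\,|u_1|\,\mathbb I[|u_1|>s]\le\sum_{j:\,|w_j|>s}\pi_j|w_j|\le2a_s.$$

In the mixing case $u$ takes two values, so its tail integrals eventually vanish. The only inputs shared by $(u_i)_{i\le0}$ and $(u_i)_{i\ge s}$ are the marks at the sites $s-m_j+1,\dots,0$ of the layers with $m_j>s$. Erasing these marks makes the two parts independent. It changes the process with probability at most $\sum_{j:\,m_j>s}\pi_j\le2a_s$, again by (A.5) and (A.6). Each of the three probabilities in the definition of $\alpha(s)$ changes by at most this amount. Hence $\alpha(s)\le6a_s$.

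In both cases $u\in\mathcal M_V$. □
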